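# Diffusion Sampling under Heavy-Tailed Score Errors: Minimax Rates and Dimension-Free Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for diffusion sampling usually require a small mean-squared score error, a quantity that rare but large errors can make infinite. We determine what is achievable when only the $p$-th moment of the error is controlled, for $1\le p\le2$. For targets on $\mathbb R^d$ whose normalized scores are $L$-Lipschitz, the minimax total variation error under $L^p$ score error $\varepsilon$ is
$$\widetilde\Theta\big(\min\{1,\ \min\{L,d\}^{1/p-1/2}\,\varepsilon\}\big).$$
For general targets, $p=2$ is therefore the smallest exponent that avoids a polynomial loss in dimension. For log-concave targets, $L^1$ accuracy is enough. The upper bound is attained in polynomial time and needs no regularity of the score estimate. Our sampler adds noise to its state, averages clipped score estimates at higher noise levels, and extrapolates back to the current level. A variant based on robust mean estimation tolerates arbitrary errors on a $\widetilde\Omega(1/L)$ fraction of the mass at every noise level. The lower bound holds with unlimited queries and computation.

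## 1 Introduction

We study sampling from a distribution $\pi$ on $\mathbb R^d$, given estimates $\hat s_r$ of the scores $s_r=\nabla\log\pi_r$, where $\pi_r=\pi*\mathcal N(0,rI)$. A central result of diffusion theory is that $L^2$ score error $\varepsilon$ leads to total variation (TV) error $O(\varepsilon)$, with no loss in dimension (Chen et al., 2023; Benton et al., 2024; Conforti et al., 2025). For $L^2$ errors, even the optimal trade-off between query count and robustness is known (Chen et al., 2026).

The second moment enters through Girsanov's theorem, and it is sensitive to rare events. Gupta et al. (2024) showed that learning a score in $L^2$ can take far more samples than learning it outside a small exceptional set. Cao et al. (2026) ask whether small $L^p$ error suffices for score-based sampling, and show that it does not for Langevin dynamics. Giapitzakis et al. (2026) ask how accurately a score estimate identifies the target, and study $p=2$. To our knowledge, both questions were unresolved for diffusion models when $1\le p<2$.

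Available arguments lose a power of the dimension in this range. Clipping the estimate and applying the $L^2$ theory gives TV error $\widetilde O\big((d^{1/p-1/2}\varepsilon)^{p/2}\big)$, even for a Gaussian target. The analysis of Gupta et al. (2024) permits exceptional sets whose mass is inversely proportional to the number of steps, which grows linearly with $d$. Is this loss necessary? If it is, which property of the target determines it?

The obstacle is that a learned score makes persistent errors. Repeating a query returns the same wrong answer, so robust averaging at one point does nothing. Averaging over a wide Gaussian neighborhood introduces a bias that can be of order $\sqrt d$. It may also move the queries off the typical set of $\pi_r$, where the estimate has no guarantee. A successful correction must keep every query typical and remove the bias without magnifying the errors.

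### 1.1 Contributions

We query the estimate along the *forward* noising process started from the current state. This process needs no scores and maps typical points to typical points. Polynomial extrapolation in the noise level then removes the bias. The results are as follows.

- **Sampling under $L^p$ errors.** A polynomial-time sampler has TV error $\widetilde O(\min\{L,d\}^{1/p-1/2}\varepsilon)$ for all $p\in[1,2]$ simultaneously. It queries only $\widetilde O(\min\{L,d\})$ distinct noise levels.
- **Sampling under corruption.** A second sampler pays for each error only up to magnitude $\sqrt L$. For log-concave targets, it tolerates corruption on an inverse polylogarithmic fraction of the mass.
- **Matching lower bounds.** The factor $\min\{L,d\}^{1/p-1/2}$ and the truncation level $\sqrt{\min\{L,d\}}$ are both optimal up to logarithms.

## 2 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|A\|_q=(\mathbb E\|A\|^q)^{1/q}$. The map $\mathrm{clip}_R$ projects onto the centered ball of radius $R$. The letters $C,c$ denote positive absolute constants.

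**Diffusion Sampling:** Let $X_r=X_0+W_r$, where $X_0\sim\pi$ and $W$ is an independent Brownian motion, so that $X_r\sim\pi_r$. Fix a final noise level $r_->0$, a tolerance $\eta\in(0,1]$, and an initial level $r_+\ge\max\{2r_-,\mathbb E\|X_0\|^2/\eta^2\}$. The goal is to sample from $\pi_{r_-}$. Set
$$H=\log(2r_+/r_-),\qquad k=\lceil C_0\log(2dH/\eta)\rceil,$$
where $C_0$ is a large absolute constant. Tildes hide powers of $k$ and $H$.

**Definition 2.1.** For a jointly measurable estimate $\hat s$, let $e_r=\sqrt r\,\|\hat s_r(X_r)-s_r(X_r)\|$. Its $L^p$ error $\varepsilon_p$ and truncated error $\Psi_M$ are given by
$$\varepsilon_p^p=\int_{r_-}^{2r_+}\mathbb E\,e_r^p\,\frac{dr}r,\qquad \Psi_M^2=\int_{r_-}^{2r_+}\mathbb E\min\{e_r^2,M^2\}\,\frac{dr}r .$$

Here $e_r$ is the error in the predicted noise, and $\varepsilon_2^2$ is the usual integrated score-matching error.

**Smoothness in Moments:** Our upper bounds need the score to be Lipschitz only in a moment sense.

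**Assumption 2.2.** For a known $L\ge1$ and all $r\in[r_-/2,2r_+]$, we have $\big\|\,r\|\nabla s_r(X_r)\|_{\rm op}\big\|_{8k}\le L$.

Every target satisfies this with $L=d+16k$, so we take $L\le d+16k$ in all upper bounds. Log-concave targets satisfy it with $L=1$. Mixtures of $K$ Gaussians with a common covariance satisfy it with $L=O(k+\log K)$. Appendix A.6 verifies these claims.

## 3 Methods

Both samplers run an Euler scheme on a fine geometric grid $r_-=\rho_0<\dots<\rho_N=r_+$, with step sizes $h_n=\rho_n-\rho_{n-1}$:
$$Y_N\sim\mathcal N(0,r_+I),\qquad Y_{n-1}=Y_n+h_nF_{\rho_n}(Y_n)+\sqrt{h_n}\,Z_n'. \tag{1}$$
The $Z_n'$ are independent standard Gaussians, and $\hat\pi$ denotes the law of $Y_0$. The samplers differ in how they compute the corrected score $F_\rho$. We describe each in turn and then give the lower bounds.

### 3.1 Extrapolated Sampling under $L^p$ Score Errors

The estimate is queried only on the coarse grid
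$$r_j=r_-e^{(j+u)\theta}\quad(j\ge0),\qquad \theta=\frac1{3000k^4L},\qquad u\sim\mathrm{Unif}[0,1).$$
For $\rho\in[r_-,r_+]$, let $j(\rho)$ be the first index with $r_{j(\rho)}\ge\rho$. Write $r_{j(\rho)}=\rho e^{z\theta}$ with $z\in[0,1)$.

Given a state $x$ and $i\in\{1,\dots,k\}$, put $r=r_{j(\rho)+i^2}$. Draw fresh standard Gaussians $Z_1,\dots,Z_b$ and form
$$y_l=\mathrm{clip}_R\big(\sqrt r\,\hat s_r(x+\sqrt{r-\rho}\,Z_l)\big),\qquad g_i=r^{-1/2}\mathrm{Agg}(y_1,\dots,y_b), \tag{2}$$
where $R=\sqrt d+2\sqrt k$. The corrected score is
$$F_\rho(x)=\sum_{i=1}^k\lambda_ig_i,\qquad \lambda_i=\prod_{l\in\{1,\dots,k\}\setminus\{i\}}\frac{z+l^2}{l^2-i^2}. \tag{3}$$
The $\lambda_i$ are the Lagrange weights for extrapolation in $\log r$ to $\log\rho$. The *extrapolated sampler* takes $\mathrm{Agg}$ to be the sample mean.

The main analytic fact is that this extrapolation is stable and exponentially accurate, although the spacing $\theta$ involves no power of $d$ beyond $L$.

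**Proposition 3.1.** *Under Assumption 2.2, for every $u$ and every $\rho\in[r_-,r_+]$, we have $|\lambda_i|\le8$ and*
$$\Big\|s_\rho(X_\rho)-\sum_{i=1}^k\lambda_i\,\mathbb E\big[s_{r_{j(\rho)+i^2}}(X_{r_{j(\rho)+i^2}})\mid X_\rho\big]\Big\|_2\le8k\,2^{-k}\sqrt{2dL/\rho}.$$

The error inherited from a fixed level $r_j$ is at most $\mathbb E[e_{r_j}\mid X_\rho]$, which is a martingale in $\rho$. A maximal inequality controls it over all the Euler steps that use this level. The cost of passing from $L^p$ to $L^2$ thus depends on the coarse spacing $\theta$ instead of the Euler step size.

**Theorem 3.2.** *Under Assumption 2.2, the extrapolated sampler makes $\widetilde O(d^2/\eta^4)$ queries at $\widetilde O(L)$ noise levels. For every $p\in[1,2]$, it satisfies*
$$\mathrm{TV}(\hat\pi,\pi_{r_-})\le C\eta+Ck^4L^{1/p-1/2}\varepsilon_p .$$

Theorem A.1 specifies the parameters, and Appendices A.3 and A.4 contain the proof.

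**Remark 1.** For any fixed shift $u$, the same proof applies with $\varepsilon_p^p$ replaced by $\theta\sum_{r_j\le2r_+}\mathbb Ee_{r_j}^p$. A log-concave target can therefore be sampled from $L^1$-accurate scores at polylogarithmically many prescribed levels.

### 3.2 Robust Extrapolated Sampling under Corrupted Scores

A corrupted fraction $\delta$ can move the sample mean in (2) by about $\delta\sqrt d$. With exact scores, however, the $y_l$ have covariance at most $L\cdot I$ at typical states. The *robust extrapolated sampler* exploits this by taking $\mathrm{Agg}$ to be a spectral filter (Diakonikolas et al., 2017; Steinhardt et al., 2018), defined in Appendix A.4.3.

**Theorem 3.3.** *Under Assumption 2.2, the robust extrapolated sampler runs in time $\mathrm{poly}(d,H,1/\eta)$ and satisfies*
$$\mathrm{TV}(\hat\pi,\pi_{r_-})\le C\eta+Ck^2\,\Psi_{\sqrt L}.$$

**Remark 2.** Suppose only that $\mathbb P(e_r>\varepsilon)\le\delta$ at every level. Then $\Psi_{\sqrt L}^2\le H(\varepsilon^2+L\delta)$, so the TV error is $C\eta+\widetilde O(\varepsilon+\sqrt{L\delta})$. No moment of the error needs to be finite.

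### 3.3 Matching Lower Bounds

For $L\in[1,\infty]$, let $\mathcal P(L,d)$ contain the targets with $\mathbb E\|X_0\|^2\le2^{17}d$ and $r\|\nabla s_r(x)\|_{\rm op}\le L$ for all $r,x$. In the next theorem, a sampler is any map from the entire estimate $\hat s$ to an output law.

**Theorem 3.4.** *Let $r_-\le1$ and $n_*=\min\{L,d\}$.*

1. *For every $p\in[1,2]$, $\varepsilon>0$ and sampler, there are $\pi\in\mathcal P(L,d)$ and $\hat s$ with $\varepsilon_p\le\varepsilon$ such that*
$$\mathrm{TV}(\hat\pi,\pi_{r_-})\ge c\min\Big\{1,\frac{n_*^{1/p-1/2}\varepsilon}{\log(2n_*)}\Big\}.$$
2. *If $n_*\ge2^{15}$, then for every $M>0$ and sampler, there are $\pi\in\mathcal P(L,d)$ and $\hat s$ with $\Psi_M^2\le CM/\sqrt{n_*}$ and $\mathrm{TV}(\hat\pi,\pi_{r_-})\ge1/48$.*

The proof in Appendix A.5 compares two weightings of one random code. Their scores differ by about $\sqrt{n_*}$ on a set of probability about $1/n_*$, and moments below the second underweight this set.

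**Remark 3.** Theorem 3.2 with $\eta=\min\{\varepsilon,1\}$ matches part 1, which gives the minimax rate in the abstract. For each fixed $p<2$, there are targets whose $L^p$ score error is polynomially small in $d$ and on which every sampler has constant worst-case error. Part 2 shows that the truncation level in Theorem 3.3 cannot be lowered by a polynomial factor.

## 4 Conclusion

We determined the cost of heavy-tailed score errors for every $p\in[1,2]$, up to logarithms, and attained it in polynomial time. The cost is governed by the Lipschitz constant of the true score, capped at the dimension. Our samplers take this constant as input, and their query counts are not optimized. The exact largest tolerable corruption fraction, as a function of $L$, remains open.

## References

- Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
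- Cao, D. Y., Chen, A. Y., Sridharan, K., and Wu, Y. (2026). On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
- Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L., and Zhang, M. S. (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. (2023). Sampling is as easy as learning the score. *ICLR*.
- Conforti, G., Durmus, A., and Gentiloni Silveri, M. (2025). KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*
- Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *JASA*.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. (2017). Being robust (in high dimensions) can be practical. *ICML*.
- Gatmiry, K., Chen, S., and Salim, A. (2026). High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
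- Giapitzakis, G., Moitra, A., Risteski, A., and Rohatgi, D. (2026). Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
- Gu, A., Tian, K., Yang, H., and Zhu, Y. (2026). The tractability landscape of sampling with inexact scores. arXiv:2607.19004.
- Gupta, S., Parulekar, A., Price, E., and Xun, Z. (2024). Improved sample complexity bounds for diffusion model training. arXiv:2311.13745.
- Lee, H., Lu, J., and Tan, Y. (2022). Convergence for score-based generative modeling with polynomial complexity. arXiv:2206.06227.
- Li, G., Cai, C., and Wei, Y. (2025). Dimension-free convergence of diffusion models for approximate Gaussian mixtures. Preprint.
- Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
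- Sahin, M. B., Kaya, E. C., Fazla, A., Sharif, B., and Hashemi, A. (2026). Robust Langevin sampling under state-dependent heavy-tailed noise with applications to LLM fine-tuning. arXiv:2610.12865.
- Steinhardt, J., Charikar, M., and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## A Full Theorem Statements and Proofs

### A.1 Constants and schedules

Running times count real arithmetic operations, Gaussian draws and eigendecompositions. Since $L\le d+16k$, we can fix $C_0$ so that
$$k^2dHL\,\theta^{-1}2^{-k}\le\eta. \tag{4}$$
Set
$$N=\big\lceil H\max\{\theta^{-1},dH/\eta^2\}\big\rceil,\qquad \mu=\frac{\log(r_+/r_-)}N,\qquad \rho_n=r_-e^{n\mu}.$$
Then $\mu\le\min\{\theta,\eta^2/(dH)\}$ and $h_n\le\mu\rho_n$, so $\sum_nh_n/\rho_n\le H$.

Write $j(n,i)=j(\rho_n)+i^2$. Every queried index belongs to $\mathcal J=\{j\ge0:r_j\le2r_+\}$, and $|\mathcal J|\le2H/\theta$. The intervals $[\rho_{n-1},\rho_n]$ with $j(\rho_n)=j$ lie in $[r_je^{-2\theta},r_j]$. Hence, for fixed $i$ and $j$,
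$$\sum_{n:\,j(n,i)=j}\frac{h_n}{r_j}\le2\theta. \tag{5}$$
For any measurable $\phi\ge0$, the random shift gives
$$\mathbb E_u\,\theta\sum_{j\in\mathcal J}\phi(r_j)=\int_{r_-}^{2r_+}\phi(r)\,\frac{dr}r. \tag{6}$$

### A.2 Complete guarantees

**Theorem A.1 (Upper bounds).** *Under Assumption 2.2, run (1)–(3) with the schedule above. This makes $Nkb$ queries at no more than $6000k^4HL$ noise levels.*

1. *With the sample mean and $b=\lceil k^2R^2H/\eta^2\rceil$, we have $\mathrm{TV}(\hat\pi,\pi_{r_-})\le C\eta+Ck^4L^{1/p-1/2}\varepsilon_p$ for all $p\in[1,2]$.*
2. *With the filter at threshold $V=5L$ and $b=\lceil NkR^4/\eta^2\rceil$, we have $\mathrm{TV}(\hat\pi,\pi_{r_-})\le C\eta+Ck^2\Psi_{\sqrt L}$.*

**Theorem A.2 (Two targets with nearby scores).** *Let $8\le n\le d$ be integers, $a\in(0,1/2]$, $M>0$ and $r_-\le1$. There are $\pi^0,\pi^1\in\mathcal P(2^{12}n,d)$ with $\mathrm{TV}(\pi^0_{r_-},\pi^1_{r_-})\ge a/12$ such that the scores of $\pi^1$, viewed as estimates for $\pi^0$, satisfy*
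$$\varepsilon_p^p\le Ca^pn^{p/2-1}\log n\quad(1\le p\le2),\qquad \Psi_M^2\le CaM/\sqrt n .$$
*These bounds hold even if the errors are integrated over all $r>0$.*

### A.3 Proof of Proposition 3.1

We first record identities along the heat flow. We next bound the spatial derivatives of $U=\log\pi_r$, and use them to bound derivatives in the noise level. Taylor's theorem then finishes the proof. Bounding every flattening of a tensor, and estimating contractions by composing these matrices, follows OpenAI (2026). We prove the versions needed under Assumption 2.2.

Throughout this subsection, $L^q$ norms of functions at level $r$ are taken under $\pi_r$.

#### A.3.1 Identities along the heat flow

For a list $I$ of coordinate indices, write $U_I=\partial_IU$. Subsets of $I$ refer to positions in the list. Every function below is a polynomial in the $U_I$ with $|I|\ge1$, and hence in the posterior moments of $X_0-x$ given $X_r=x$.

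These moments lie in every $L^q(\pi_r)$, $q<\infty$, because $X_r-X_0$ is Gaussian. They also grow at most polynomially in $x$, locally uniformly in $r$. Indeed, if $\gamma_r$ is the $\mathcal N(0,rI)$ density, then
$$\mathbb E\big[e^{\|X_0-x\|^2/(2r)}\mid X_r=x\big]=\gamma_r(0)/\pi_r(x)\le e^{O(1+\|x\|^2)}.$$
These two facts justify the differentiations and integrations by parts that follow.

Define
$$\mathcal D=\partial_r+\tfrac12\Delta,\qquad \mathcal NF=\pi_r^{-1}(\partial_r-\tfrac12\Delta)(\pi_rF),\qquad \partial_a^*F=-\pi_r^{-1}\partial_a(\pi_rF).$$
The operators $\mathcal N,\partial_1^*,\dots,\partial_d^*$ commute, and $\partial_a^*=-\partial_a-U_a$ is the adjoint of $\partial_a$ in $L^2(\pi_r)$. The heat equation gives $\mathcal N=\partial_r-\frac12\Delta-\nabla U\cdot\nabla$, so
$$\mathcal D=\mathcal N-\sum_a\partial_a^*\partial_a,\qquad \mathcal N(FG)=(\mathcal NF)G+F\mathcal NG-\nabla F\cdot\nabla G. \tag{7}$$
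Differentiating $\partial_rU=\frac12\Delta U+\frac12\|\nabla U\|^2$ gives
$$\mathcal NU_I=\frac12\sum_{\emptyset\ne S\subsetneq I}\sum_aU_{Sa}U_{(I\setminus S)a}. \tag{8}$$
In particular, $\mathcal Ns=0$. Expanding $\partial_I\partial_a^*$ by the Leibniz rule and taking adjoints gives
$$\partial_a\partial_I^*F=\partial_I^*\partial_aF-\sum_{\emptyset\ne S\subseteq I}\partial^*_{I\setminus S}(U_{Sa}F). \tag{9}$$
The case $|I|=1$ of (9), together with $\nabla^2U\succeq-I/r$, shows that every vector field $A$ satisfies
$$\Big\|\sum_a\partial_a^*A_a\Big\|_2^2=\mathbb E\sum_{a,b}\big(\partial_aA_b\,\partial_bA_a-U_{ab}A_aA_b\big)\le\|\nabla A\|_2^2+\frac{\|A\|_2^2}r. \tag{10}$$

For $0<t<r$, let $P_tF(x)=\mathbb E[F_{r-t}(X_{r-t})\mid X_r=x]$. Duhamel's formula for $\pi_rF$ reads
$$F_r=P_\tau F+\int_0^\tau P_t(\mathcal NF)\,dt. \tag{11}$$
Differentiating the posterior density gives $\nabla P_tF=t^{-1}\mathrm{Cov}(F,X_{r-t}\mid X_r)$ and $\mathrm{Cov}(X_{r-t}\mid X_r)=tI+t^2\nabla^2U$. Applying Cauchy–Schwarz to each component of a tensor-valued $F$ yields
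$$\|\nabla P_tF\|^2\le\big(t^{-1}+\|\nabla^2U\|_{\rm op}\big)\,P_t\|F\|^2. \tag{12}$$

#### A.3.2 Spatial derivatives

For $n\ge2$, let $\kappa_n(r,x)$ be the largest operator norm of $\nabla^nU$ as a map $(\mathbb R^d)^{\otimes i}\to(\mathbb R^d)^{\otimes(n-i)}$, over $1\le i<n$.

A *network* is a finite directed acyclic multigraph with dangling input and output legs. Each vertex must have at least one incoming and one outgoing edge or leg. A vertex of degree $n$, counting legs, carries the tensor $\nabla^nU$. The value of the network is obtained by summing over the indices on its edges.

**Lemma A.3.** *As a map from its inputs to its outputs, a network has operator norm at most $\prod_v\kappa_{\deg v}$. Each of the following operations yields a network, for a suitable orientation of the new edge:*

1. *joining two distinct vertices;*
2. *splitting a vertex into two joined vertices, each of which inherits a nonempty part of its edges and legs.*

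*Proof.* Process the vertices in a topological order. Each applies one flattening of its tensor, tensored with the identity on the other indices. This gives the norm bound.

For operation 1, orient the edge along the topological order. For operation 2, one of the parts contains an incoming item while the other contains an outgoing item. Orient the new edge from the former to the latter. Both new vertices then have incoming and outgoing items. A directed cycle would contract to a directed cycle of the old graph, so none is created. ∎

Let $A_n=4^{n-2}(n-2)!$. Then $A_{n+1}=4(n-1)A_n$, and
$$\frac12\sum_{i=1}^{n-1}\binom niA_{i+1}A_{n-i+1}=\frac{4^{n-2}n!}2\sum_{i=1}^{n-1}\frac1{i(n-i)}\le\frac{n(n-1)}2A_n. \tag{13}$$
Fix $r_*\in[r_-,2r_+]$, and put $\Lambda=2L/r_*$, $q=8k$ and $m=2k+1$.

**Lemma A.4.** *For $2\le n\le m$ and $r\in I_n:=[r_*-\frac1{(n-1)\Lambda},r_*]$, we have $\|\kappa_n\|_{q/(2n-3)}\le A_n\Lambda^{n/2}$.*

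*Proof.* Since $I_2\subseteq[r_*/2,r_*]$, the case $n=2$ follows from Assumption 2.2. Suppose the claim holds through order $n<m$. Take $r\in I_{n+1}$ and $\tau=1/(n(n-1)\Lambda)$, so that $[r-\tau,r]\subseteq I_n$. Define
$$S_n=\frac12\sum_{i=1}^{n-1}\binom ni\kappa_{i+1}\kappa_{n-i+1}.$$
By Hölder's inequality and (13), $\|S_n\|_{q/(2n-2)}\le\frac12n(n-1)A_n\Lambda^{n/2+1}$ on $I_n$.

Any flattening of $\nabla^{n+1}U$ has at least two slots on one side. After transposing, we may take this to be the output side. Fix a unit tensor $B$ on the input side, and let $F$ be the contraction of $\nabla^nU$ with $B$. Then $\nabla F$ is the image of $B$ under the flattening. We have $\|F\|\le\kappa_n$, and $\|\mathcal NF\|\le S_n$ by (8) and Lemma A.3.

Differentiate (11), apply (12), and take the supremum over $B$ and the flattening:
$$\kappa_{n+1}\le(\tau^{-1}+\kappa_2)^{1/2}(P_\tau\kappa_n^2)^{1/2}+\int_0^\tau(t^{-1}+\kappa_2)^{1/2}(P_tS_n^2)^{1/2}\,dt.$$
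For $t\le\tau$, we have $\|(t^{-1}+\kappa_2)^{1/2}\|_q\le\sqrt{2/t}$. Since $q/(2n-2)\ge2$, Hölder's inequality and conditional Jensen give
$$\begin{aligned}\|\kappa_{n+1}\|_{q/(2n-1)}&\le\sqrt{2/\tau}\,A_n\Lambda^{n/2}+\sqrt{2\tau}\,n(n-1)A_n\Lambda^{n/2+1}\\&=2\sqrt{2n(n-1)}\,A_n\Lambda^{(n+1)/2}\le A_{n+1}\Lambda^{(n+1)/2}.\qquad∎\end{aligned}$$

#### A.3.3 Derivatives in the noise level

A *term* consists of a network with exactly one input leg and $\ell\ge0$ marked output legs. To obtain its value, apply $\partial_a^*$ for each marked index $a$ to the value of the network, and sum over the marked indices. With $D=\sum_v\deg v$, define
$$\text{size}=D+\ell,\qquad \text{weight}=(8m)^\ell\prod_vA_{\deg v}.$$
The weight of a linear combination is the sum of the weights of its terms, each multiplied by the absolute value of its coefficient.

**Lemma A.5.** *Let $T$ be a term of size $\sigma\le m$ and weight $w$.*

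1. *$\nabla T$ is a combination of terms of size $\sigma+1$, with no more marks than $T$ and total weight at most $(4m-3)w$.*
2. *$\mathcal DT$ is a combination of terms of size $\sigma+2$ and total weight at most $40m^2w$.*
3. *At level $r_*$, we have $\|T\|_2\le\sqrt d\,w\Lambda^{\sigma/2}$.*

*Proof.* (1) Apply (9). Its first part adds an output leg to one vertex. Summed over vertices, this multiplies the weight by $\sum_v4(\deg v-1)\le4m-4$. Its second part feeds $t\ge1$ marked legs into a new vertex of degree $t+1$ and removes their marks. These terms multiply the weight by at most
$$\sum_{t\ge1}\binom\ell tA_{t+1}(8m)^{-t}\le\frac14\sum_{t\ge1}\Big(\frac{4\ell}{8m}\Big)^t\le\frac14.$$
Both operations increase the size by one.

(2) The operator $\mathcal N$ commutes with the $\partial_a^*$. By (7) and (8), it either splits a vertex or joins two distinct vertices. Both operations give networks, by Lemma A.3, and increase the size by two. By (13), the total weight factor is at most
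$$\frac12\sum_v(\deg v)^2+16\sum_{v<v'}\deg v\,\deg v'\le8m^2.$$
The operator $\sum_a\partial_a^*\partial_a$ applies part 1 and marks the new leg. It increases the size by two, with weight factor at most $4m\cdot8m$.

(3) We use induction on $\ell$. If $\ell=0$, then $T$ is a linear map on $\mathbb R^d$, so $\|T\|\le\sqrt d\prod_v\kappa_{\deg v}$. Since $\sum_v(2\deg v-3)\le2m-3\le q/2$, Hölder's inequality and Lemma A.4 give the claim.

If $\ell\ge1$, remove one mark to obtain a term $T'$ of size $\sigma-1$ and weight $w/(8m)$. By (10), part 1 and the induction hypothesis,
$$\|T\|_2\le\|\nabla T'\|_2+\sqrt\Lambda\,\|T'\|_2\le\frac{4m-2}{8m}\sqrt d\,w\Lambda^{\sigma/2}.\qquad∎$$

Since $\mathcal Ns=0$, we have $\mathcal Ds=-\sum_a\partial_a^*\partial_as$. Up to sign, this is one term of size $3$ and weight $8m$. For $1\le l\le k$, part 2 shows that $\mathcal D^ls$ has size $2l+1$ and weight at most $(40m^2)^l$. Part 3 and $m\le3k$ then give
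$$r^l\|\mathcal D^ls_r\|_2\le\sqrt{2dL/r}\,(720k^2L)^l\qquad\text{for all }r\in[r_-,2r_+]. \tag{14}$$

#### A.3.4 Completion of the proof

Since $0\le z<1$ and $\prod_{l\ge1}(1+l^{-2})<4$,
$$|\lambda_i|\le4\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{8(k!)^2}{(k-i)!(k+i)!}\le8.$$

Let $G(v)=\mathbb E[s_r(X_r)\mid X_\rho]$ with $r=\rho e^v$. Given $X_\rho$, the process $X_r$ is a Brownian motion. Differentiation in $r$ therefore applies $\mathcal D$ inside the conditional expectation.

We have $(r\partial_r)^k=\sum_{l=1}^kS(k,l)r^l\partial_r^l$, where the Stirling numbers $S(k,l)$ sum to at most $k!$. Thus (14) gives
$$\|G^{(k)}(v)\|_2\le k!\sqrt{2dL/\rho}\,(720k^2L)^k\qquad(0\le v\le2k^2\theta).$$
Consider the Taylor polynomial of $G$ at $0$ of degree $k-1$. At each node $v_i=(z+i^2)\theta$, its remainder has $L^2$ norm at most
$$\sqrt{2dL/\rho}\,(1440k^4L\theta)^k\le2^{-k}\sqrt{2dL/\rho}.$$
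The weights $\lambda_i$ recover the value of this polynomial at $0$, which is $s_\rho(X_\rho)$. Summing the $k$ weighted remainders proves Proposition 3.1. ∎

### A.4 Proof of Theorem A.1

#### A.4.1 From drift error to total variation

Evaluate (2) and (3) at $x=X_{\rho_n}$, with $u$ and the vectors $Z_l$ independent of $X$. For the pair $(n,i)$ and $r=r_{j(n,i)}$, define
$$D_{n,i}=\big\|\mathrm{Agg}(y_1,\dots,y_b)-\mathbb E[\mathrm{clip}_R(\sqrt r\,s_r(X_r))\mid X_{\rho_n},u]\big\|,\qquad \mathcal E_i^2=\sum_n\frac{h_n}{r_{j(n,i)}}D_{n,i}^2.$$

**Lemma A.6.** *If $\mathrm{Agg}$ takes values in the ball of radius $R$, then*
$$\mathrm{TV}(\hat\pi,\pi_{r_-})\le C\eta+C\,\mathbb E\min\Big\{1,\sum_{i=1}^k\mathcal E_i\Big\}.$$

*Proof.* Convexity gives $\mathrm{KL}(\pi_{r_+}\|\mathcal N(0,r_+I))\le\eta^2/2$. We may therefore start (1) from $\pi_{r_+}$ at a TV cost of $\eta/2$.

Condition on $u$ and all the $Z_l$. The continuous interpolation of (1) has a bounded adapted drift. Call its path law $\hat P$, and let $P$ be the law of $(X_{r_+-t})_{0\le t\le r_+-r_-}$.

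Relative to Brownian motion started from $\pi_{r_+}$, the law $P$ has the positive density $\pi_{r_-}(X_{r_-})/\pi_{r_+}(X_{r_+})$. By Itô's formula, this is the Girsanov density for the drift $s$. Hence $d\hat P/dP=e^{\mathcal M-\mathcal A/2}$, where $\mathcal M$ is the terminal value of a continuous $P$-martingale with quadratic variation
$$\mathcal A=\sum_n\int_{\rho_{n-1}}^{\rho_n}\|F_{\rho_n}(X_{\rho_n})-s_r(X_r)\|^2\,dr.$$
Stop this martingale when its quadratic variation reaches $1$, and apply the Burkholder–Davis–Gundy inequality in $L^1$. This gives
$$\mathrm{TV}(P,\hat P)=\mathbb E(1-e^{\mathcal M-\mathcal A/2})_+\le\mathbb E\min\{1,|\mathcal M|+\mathcal A/2\}\le C\,\mathbb E\min\{1,\sqrt{\mathcal A}\}.$$
Convexity of TV lets us average over the conditioning. We split $\sqrt{\mathcal A}$ into three parts by the triangle inequality.

*Discretization.* Let $J(r)=\mathbb E\|s_r(X_r)\|^2\le d/r$. For $r<\rho$ we have $\mathbb E[s_r(X_r)\mid X_\rho]=s_\rho(X_\rho)$, so $\mathbb E\|s_r(X_r)-s_\rho(X_\rho)\|^2=J(r)-J(\rho)$. Summation by parts bounds the expected squared contribution by
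$$\mu\sum_n\rho_n\big(J(\rho_{n-1})-J(\rho_n)\big)\le2\mu d(1+N\mu)\le4\eta^2.$$

*Extrapolation and clipping.* Tweedie's formula gives $\sqrt r\,s_r(X_r)=-\mathbb E[Z\mid X_r]$, where $Z=W_r/\sqrt r$. By Jensen's inequality and Gaussian concentration, clipping changes this vector by at most $\|(\|Z\|-R)_+\|_2\le\sqrt2e^{-k}$ in $L^2$. Together with Proposition 3.1 and (4), the two biases contribute at most $24k2^{-k}\sqrt{dLH}\le\eta$ in expectation.

*Aggregation.* The remaining part is at most $\sum_i|\lambda_i|r_{j(n,i)}^{-1/2}D_{n,i}$ at step $n$. It contributes at most $8\sum_i\mathcal E_i$. ∎

#### A.4.2 The sample mean

Fix $u$. For $j\in\mathcal J$, let
$$M_j=\max_{n:\,\rho_n\le r_j}\mathbb E[\min\{e_{r_j},2R\}\mid X_{\rho_n}].$$
Clipping is $1$-Lipschitz. Hence $D_{n,i}$ is at most $M_{j(n,i)}$ plus a Monte Carlo error whose second moment is at most $R^2/b$.

The conditional expectations in the definition of $M_j$ form a martingale, because $X$ is Markov. Doob's inequality gives $\mathbb P(M_j>t)\le t^{-p}\,\mathbb Ee_{r_j}^p$. Integrating over $t\in[2^{-k},2R]$ yields
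$$\mathbb EM_j^p\le2^{-kp}+Ck\,\mathbb Ee_{r_j}^p.$$

We now average over $u$ as well. Using (5), the inequality $(\sum_jM_j^2)^{1/2}\le(\sum_jM_j^p)^{1/p}$, Jensen's inequality, (6) and (4), we obtain
$$\mathbb E\mathcal E_i\le R\sqrt{H/b}+\sqrt{2\theta}\Big(\mathbb E\sum_{j\in\mathcal J}M_j^p\Big)^{1/p}\le\frac{C\eta}k+Ck\,\theta^{1/2-1/p}\varepsilon_p.$$
Finally, $\theta^{1/2-1/p}\le Ck^2L^{1/p-1/2}$. Summing over $i$ and applying Lemma A.6 proves part 1.

#### A.4.3 The spectral filter

The filter with threshold $V$ starts from weights $w_l=1/b$. In each round it computes the normalized weighted mean $\bar y_w$ and a top eigenpair $(\lambda,\xi)$ of $\sum_lw_l(y_l-\bar y_w)(y_l-\bar y_w)^\top$.

If $\lambda\le4V$, it returns $\bar y_w$. Otherwise it sets $t_l=\langle\xi,y_l-\bar y_w\rangle^2$ and multiplies each $w_l$ by $1-t_l/\max_{w_{l'}>0}t_{l'}$. It returns $0$ if all weights vanish. There are at most $b$ rounds, and the output has norm at most $R$. We include the standard analysis.

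**Lemma A.7.** *Suppose $y'_1,\dots,y'_b$ have mean $\bar y'$ and empirical covariance at most $V\cdot I$. Suppose also that $y_l\ne y_l'$ for a fraction $\alpha\le1/20$ of the indices. Then the output is within $4\sqrt{\alpha V}$ of $\bar y'$.*

*Proof.* Let $\mathcal G=\{l:y_l=y_l'\}$. We show by induction that no more weight is removed from $\mathcal G$ than from its complement. While this holds, $w(\mathcal G)\ge1-2\alpha$, and
$$w(\mathcal G)(\bar y_w-\bar y')=\sum_{l\notin\mathcal G}w_l(y_l-\bar y_w)-\sum_l\big(b^{-1}-w_l\mathbf 1_{l\in\mathcal G}\big)(y_l'-\bar y').$$
Cauchy–Schwarz in each direction gives
$$\|\bar y_w-\bar y'\|\le\big(\sqrt{\alpha\lambda}+\sqrt{2\alpha V}\big)/0.9.$$
If $\lambda\le4V$, this proves the claim. Otherwise,
$$\sum_{l\in\mathcal G}w_lt_l\le V+\|\bar y_w-\bar y'\|^2\le\frac{5V}4+\frac\lambda8\le\frac\lambda2=\frac12\sum_lw_lt_l,$$
so the next round preserves the induction hypothesis. ∎

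Write $\Psi=\Psi_{\sqrt L}$. For fixed $u$, consider the martingales
$$\psi_j(\rho)=\mathbb E[\min\{e_{r_j}^2,L\}\mid X_\rho],\qquad \chi_j(\rho)=\mathbb E[r_j^2\|\nabla s_{r_j}(X_{r_j})\|_{\rm op}^2\mid X_\rho].$$
Call $(n,i)$ *regular* if $\psi_j(\rho_n)\le L/40$ and $\chi_j(\rho_n)\le4L^2$ for $j=j(n,i)$. Apply Doob's inequality to $\psi_j$ and to $\chi_j^{4k}$, and then use (6) and (4). The probability that some pair is irregular is at most
$$\frac{40\Psi^2}{L\theta}+\frac{2H}\theta4^{-4k}\le Ck^4\Psi^2+C\eta.$$

Condition on $u$ and on a value $x$ of $X_{\rho_n}$ for which $(n,i)$ is regular. Write $r=r_j$, $\psi=\psi_j(\rho_n)$ and
$$G_l=\mathrm{clip}_R\big(\sqrt r\,s_r(x+\sqrt{r-\rho_n}\,Z_l)\big).$$
The Gaussian Poincaré inequality gives
$$\|\mathrm{Cov}(G_l)\|_{\rm op}\le\frac{r-\rho_n}r\,\chi_j(\rho_n)\le2k^2\theta\cdot4L^2\le L.$$
Let $y_l'=y_l$ if $\|y_l-G_l\|^2\le L$, and $y_l'=G_l$ otherwise. Then
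$$\|y'_l\|\le R,\qquad\|\mathrm{Cov}(y_l')\|_{\rm op}\le4L,\qquad \|\mathbb Ey_l'-\mathbb EG_l\|^2\le\psi,\qquad \mathbb E\alpha\le\frac\psi L\le\frac1{40}.$$

By Chebyshev's inequality in the Frobenius norm, the empirical covariance of the $y_l'$ is at most $5L\cdot I$ except with probability $16R^4/b$. Likewise, $\alpha\le1/20$ except with probability $400/b$. Call a regular pair *good* if both events hold. Lemma A.7 gives
$$\mathbb E[D_{n,i}^2\mathbf 1_{\rm good}\mid X_{\rho_n},u]\le C(\psi+R^2/b).$$

By the choice of $b$, all $Nk$ pairs are good except with probability $Ck^4\Psi^2+C\eta$. By (5), (6) and $N\ge kH$,
$$\mathbb E[\mathcal E_i^2\mathbf 1_{\text{all good}}]\le C(\Psi^2+\eta^2/k^2).$$
Lemma A.6 now gives $\mathrm{TV}\le C(\eta+k\Psi+k^4\Psi^2)$. This proves part 2 when $k^2\Psi\le1$, and otherwise part 2 is trivial. ∎

### A.5 Proofs of Theorems A.2 and 3.4

#### A.5.1 Construction

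Take $n$ blocks of indices. Block $\ell\in\{1,\dots,n\}$ contains $2^\ell$ indices $j$, each of weight $q_j=2^{-\ell}/n$. Draw independent codewords $c_j$ uniformly from $[0,256]^n\times\{0\}^{d-n}$, a set of diameter $D=256\sqrt n$. Draw independent uniform signs $\sigma_j$, and define
$$\pi^0=\sum_jq_j\,\mathcal N(c_j,I),\qquad \pi^1\propto\sum_jq_j(1+a\sigma_j)\,\mathcal N(c_j,I).$$
Let $J$ denote the mixture component. For either target,
$$\nabla s_r=-(1+r)^{-1}I+(1+r)^{-2}\mathrm{Cov}(c_J\mid X_r).$$
Thus $r\|\nabla s_r\|_{\rm op}\le D^2/16=2^{12}n$, and both targets lie in $\mathcal P(2^{12}n,d)$.

From now on $X_r\sim\pi_r^0$. Let $w_j(x)=\mathbb P(J=j\mid X_r=x)$ for the given codewords, and put $f_r=\sum_j\sigma_jw_j$ and $\bar f=\sum_j\sigma_jq_j$. Then
$$\pi_r^1/\pi_r^0=(1+af_r)/(1+a\bar f). \tag{15}$$

#### A.5.2 Anti-concentration of the posterior

**Lemma A.8.** *Fix $r>0$ and let $\Gamma=\log\frac{w_J(X_r)}{1-w_J(X_r)}$. Averaged over the codewords, every interval of length one contains $\Gamma$ with probability at most $4/n$.*

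*Proof.* We couple the conditional laws of $\Gamma$ given the block of $J$. Draw a codeword $c$, a point $x\sim\mathcal N(c,(1+r)I)$, and an independent full codebook $(c_j')$. Let $S=\sum_jq_j\gamma_{1+r}(x-c_j')$, and let $t_\ell$ be the first summand from block $\ell$.

Given that $J$ lies in block $\ell$, the variable $\Gamma$ has the law of
$$\Gamma_\ell=\log\frac{2^{-\ell}\gamma_{1+r}(x-c)}{n(S-t_\ell)}.$$
At most one $\ell$ has $t_\ell>S/2$. For every other $\ell$, we have $\Gamma_\ell\in y_0-\ell\log2+[0,\log2]$, where $y_0$ does not depend on $\ell$. At most three of these values lie in a given unit interval. The block of $J$ is uniform, so the claim follows. ∎

#### A.5.3 The scores are close

Let $\bar c=\sum_jw_jc_j$ and $v_j=w_j(1-w_j)$, and set
$$T_r=D^{-1}\Big\|\sum_j\sigma_jw_j(c_j-\bar c)\Big\|,\qquad \omega_r=\frac{\sqrt r}{1+r}.$$
Differentiating (15) and using $1+af_r\ge1/2$ gives $e_r\le2aD\omega_rT_r$.

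Since $\|c_j-\bar c\|\le D(1-w_j)$, we have $T_r\le1$ and $\mathbb E_\sigma T_r^2\le\sum_jv_j^2$. For $z>0$, concavity and the definition of the posterior give
$$\mathbb E\min\{T_r^2,z^2\}\le\mathbb E\sum_j\min\{v_j^2,z^2\}=\mathbb E\frac{\min\{v_J^2,z^2\}}{w_J}\le\mathbb E\min\{v_J,z^2/v_J\}.$$
Because $e^{-|\Gamma|}/4\le v_J\le e^{-|\Gamma|}$, the last integrand is at most $4z\exp(-\big||\Gamma|+\log z\big|)$. Summing over unit intervals with Lemma A.8 yields
$$\mathbb E\min\{T_r^2,z^2\}\le Cz/n. \tag{16}$$
In particular, $\mathbb P(T_r>z)\le C/(nz)$, so $\mathbb ET_r\le C\log n/n$.

Let $\mathbb E_X$ average over $X_r$ alone, and put $Q=\int_0^\infty\omega_r\,\mathbb E_XT_r\,dr/r$. Since $\omega_rT_r\le1$, we have $\varepsilon_p^p\le(2aD)^pQ$ for all $p\ge1$. Using $\int_0^\infty\omega_r\,dr/r<4$, and (16) with $z=M/(2aD\omega_r)$, we obtain
$$\mathbb EQ\le\frac{C\log n}n,\qquad \mathbb E\Psi_M^2\le\frac{CaM}{\sqrt n}. \tag{17}$$

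#### A.5.4 The targets are far apart

Take $r=r_-\le1$. By (15) and $|f_r|\le1$,
$$\mathrm{TV}(\pi_r^0,\pi_r^1)\ge\frac a3\,\mathbb E_X|f_r-\bar f|\ge\frac a3\big(\mathbb E_Xf_r^2-|\bar f|\big).$$
A mixture density is at least the geometric mean of any two of its weighted components. Hence
$$\mathbb E_X[w_iw_j]\le\sqrt{q_iq_j}\,\exp\Big(-\frac{\|c_i-c_j\|^2}{8(1+r)}\Big). \tag{18}$$
For $i\ne j$, the exponential has expectation at most $32^{-n}$, because $\int_{\mathbb R}e^{-t^2/16}dt<8$. There are fewer than $2^{n+1}$ codewords, so
$$1-\mathbb Ef_r^2=\sum_{i\ne j}\mathbb E[w_iw_j]\le2\cdot16^{-n}.$$
Also $\mathbb E\bar f^2=\sum_jq_j^2\le n^{-2}$.

By Markov's inequality, $\mathbb E_Xf_r^2<1/2$ has probability at most $4\cdot16^{-n}$, and $|\bar f|>1/4$ has probability at most $1/4$. Each variable in (17) exceeds eight times its mean with probability at most $1/8$. Some realization avoids all four events, and it proves Theorem A.2. ∎

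#### A.5.5 Proof of Theorem 3.4

Give the sampler the exact scores of $\pi^1$. Its output is at TV distance at least $a/24$ from one of the two targets.

If $n_*\ge2^{15}$, take $n=\lfloor2^{-12}n_*\rfloor$. The choice $a=\min\{1/2,\,c\,n^{1/p-1/2}\varepsilon/\log n\}$ proves part 1, and $a=1/2$ proves part 2.

If $n_*<2^{15}$, compare $\mathcal N(0,I)$ with its translate by a vector of length $a=\min\{1,\varepsilon/4\}$. Here $e_r=a\omega_r$, so $\varepsilon_p\le4a\le\varepsilon$. The TV distance at level $r_-$ is at least $ca$, which proves part 1 in this case. ∎

### A.6 Verification of the examples

With $Z=W_r/\sqrt r$, we have $r\nabla s_r=\mathrm{Cov}(Z\mid X_r)-I$. Its operator norm is at most $1+\mathbb E[\|Z\|^2\mid X_r]$. The $L^q$ norm of a $\chi_d^2$ variable is at most $d+2q-2$ for integer $q$, so $L=d+16k$ is always valid.

If $\pi$ is log-concave, then so is $\pi_r$. Hence $-I\preceq r\nabla s_r\preceq0$, and $L=1$ is valid.

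For a mixture with $K$ means $c_j$ and common covariance $\Sigma$, let $\tilde c_j=(\Sigma+rI)^{-1/2}c_j$. Let $J,J'$ be conditionally independent posterior labels given $X_r$. Then
$$r\|\nabla s_r\|_{\rm op}\le1+\tfrac12\mathbb E[\|\tilde c_J-\tilde c_{J'}\|^2\mid X_r].$$
The argument for (18) gives $\mathbb Ee^{\|\tilde c_J-\tilde c_{J'}\|^2/8}\le(\sum_j\sqrt{q_j})^2\le K$. Therefore $L=O(k+\log K)$ is valid.

## B Related Work

### B.1 Notions of Score Accuracy

The closest earlier relaxation of $L^2$ accuracy is the quantile error of Gupta et al. (2024). Their sampler must avoid the exceptional set at every step. Theorem 3.3 lets the sampler enter that set, which replaces the dependence on $d$ by a dependence on $L$.

Giapitzakis et al. (2026) give information-theoretic upper and lower bounds for $p=2$, where the amplification is logarithmic. When only the score of the target itself is available, Cao et al. (2026) and Gu et al. (2026) prove negative results. Lee et al. (2022) analyze annealed Langevin dynamics with $\widetilde O(\sqrt d)$ noise levels. The discretization estimate in Lemma A.6 is that of Benton et al. (2024) and Conforti et al. (2025). Logarithmic dependence on the number of mixture components also appears in Li et al. (2025).

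### B.2 Extrapolation and Higher Derivatives

Adding noise and extrapolating back is the simulation-extrapolation idea of Cook and Stefanski (1994). Gatmiry et al. (2026) and Chen et al. (2026) use polynomial approximation along the probability flow to reduce query counts. We approximate forward conditional expectations, which can be estimated without following a trajectory driven by the erroneous score.

OpenAI (2026) derives flattening and divergence bounds for well-conditioned potentials from a Poincaré inequality. Lemmas A.4 and A.5 obtain bounds of this kind from Duhamel's formula, using only one moment of the Hessian norm.

### B.3 Robust Estimation and Hard Instances

Truncated averages are classical in heavy-tailed estimation (Lugosi and Mendelson, 2019). Sahin et al. (2026) clip and average oracle calls to control the conditional mean-squared error of a Langevin drift. Their oracle is unbiased and returns fresh noise at each call. In (2), clipping and averaging play the same role, and the forward process supplies the randomness.

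Random codes are the hard instances in the query lower bound of Xun and Price (2026). Chen et al. (2026) also spread mass over codebooks of different sizes, and observe that the posterior covariance of a random code spikes for a time of order $1/d$. Theorem A.2 adds random reweighting to such a code and bounds the achievable accuracy for any number of queries.
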